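# How much poison can pass a Shapley audit of model aggregation in federated learning?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Model aggregation; Model poisoning; Shapley value; Semivalues

## Abstract

A Federated Learning (FL) server can audit a round by scoring the weighted average of every subset of the uploaded models and blaming the clients with low Shapley values. We ask how bad the aggregate can be when $f$ colluding attackers have a mean Shapley value no lower than that of the $h$ honest clients. Suppose that the score is test accuracy, that each test point is classified correctly on a convex set of parameters (as for linear classifiers), and that random honest coalitions of every size have mean error at most $\varepsilon$. We prove that the aggregate has error at most $\Lambda\varepsilon$, whatever weights the clients report. The constant is explicit, and $\Lambda\sim\sqrt{\pi f(h+f)/(2h)}$ as $\min\{h,f\}\to\infty$. It is exact for all $h$ and $f$: attackers who know the test set and the honest model can attain it while every client receives the same Shapley value. In the same limit, no semivalue improves even the leading constant, because one attack built on Lévy's arcsine law defeats them all. If the score is a nonnegative convex loss, the worst-case factor is $(1+o(1))\ln f$ under arbitrary self-reported weights, for $f\to\infty$ and $f=o(h)$, and exactly $1$ under equal weights.

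## 1. Introduction

FL builds a global model by averaging models that clients train on private data [2]. The server cannot see how an upload was produced, and a suitably scaled upload can replace the global model [3]. FedVSA, the framework of Zeng et al. [1], gives an attacker a second lever, since it weights each upload by a softmax of a loss that the client reports itself. To compensate, FedVSA audits suspicious rounds. The server reaggregates every subset of the cached uploads, measures the test accuracy of each result, and discards the clients whose Shapley value in this game is negative.

Such audits have so far been judged mainly by experiment. They separate simple attackers from honest clients [1,4,5], and contribution scores can be inflated by attacks that preserve accuracy [6,7,8]. Neither finding tells us what a clean audit certifies. We therefore ask:

> If the attackers look as valuable as the honest clients, how bad can the aggregated model be?

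Two features of the game in [1] make this question difficult:

- **Non-monotone utility.** Along one ordering of the clients, a test point can switch between right and wrong many times. Attackers can be credited repeatedly for fixing that point and spend the credit on damage elsewhere.
- **Self-reported weights.** Attackers control both their models and their share of every average, so no bound on norms or weights is available.

Our answer starts from a property of averaged linear classifiers: if two disjoint coalitions classify a point correctly, so does their union. This property alone shows that checking clients one at a time lets the error grow by a factor of $f+1$ at most. We show that the Shapley value reduces the factor to order $\sqrt f$ when $f\le h$, and that this is the limit for all semivalues.

The contributions, all for a single round and in the worst case, are as follows:

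- For accuracy under the convexity assumption above, we determine the exact factor $\Lambda(h,f)$ by which attackers can multiply the honest error while keeping a mean Shapley value at least as high as the honest one (Theorems 1 and 2). With 30 clients per round, as in [1], and six fully informed attackers, an honest error of 25% can become 99.4% while all Shapley values stay equal.
- We prove that the Shapley value minimizes this factor among all semivalues, up to $1+o(1)$ as $\min\{h,f\}\to\infty$ (Theorem 3).
- We separate the costs of the two design choices in [1]. For $1\ll f\ll h$, replacing accuracy by a nonnegative convex loss lowers the factor from about $\sqrt{\pi f/2}$ to about $\ln f$. Using equal weights as well lowers it to $1$ (Theorem 4).
- We show that ten attackers can drive the one-pass filter of [1] to zero accuracy even when all honest clients are perfect, and that repeating the audit removes this failure.

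## 2. Related work

### 2.1. Contribution scores in FL

**Shapley audits.** Song et al. [9] compute Shapley values [10] from models reconstructed out of stored updates. Wang et al. [4] use such values to find noisy and backdoored clients, FedSV [5] clusters them, and FedVSA [1] tests their sign. We know of no earlier worst-case bound on the damage that these tests can miss.

**Other semivalues.** Semivalues [11] reweight marginal contributions by coalition size. They include leave-one-out, Beta Shapley [12] and the Banzhaf value, which Wang and Jia [13] show to be the most tolerant of noise in the utility. Against colluding clients we obtain a different ranking.

### 2.2. Threats against contribution scores

**Score inflation.** ACE [6] and the attack of Gao et al. [8] raise a client's score while preserving model quality. Zheng et al. [14] study the overvaluation of a client's data. The closest work is that of Pejó et al. [7], whose attacker knows the test set and the honest uploads, as ours does. They observe that a client who maximizes its own score tends to improve the model. Theorem 4(a) proves a statement of this kind for groups under a convex loss, and Theorem 2 shows that a good score need not mean a good model under accuracy.

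**Sensitivity of the Shapley value.** Aziz et al. [15] bound the gain from splitting an identity in weighted voting games, which are monotone. Yan et al. [16] bound the change of Shapley values in terms of a perturbation of the whole game. In our setting, only the coalitions with no attacker are known to be good.

**Borrowed tools.** We decompose a unimodal kernel into intervals, as in the Korneichuk–Stechkin lemma [17]. The binomial sum that bounds our constant is Shtarkov's [18]. We also use Lévy's arcsine law [19] and fractional subadditivity [20].

## 3. Observations

### 3.1. Preliminaries on the audit

The clients $\mathcal N$ consist of $h\ge1$ honest clients $\mathcal H$ and $f\ge1$ attackers $\mathcal B$, and $n=h+f$. Client $k$ uploads a model $w_k$ and has a weight $p_k>0$. In FedVSA, $p_k$ is the exponential of the reported, possibly clipped, inference loss. Given an error function $\ell\ge0$, a nonempty coalition $S$ has model and cost

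$$w_S=\frac{\sum_{k\in S}p_kw_k}{\sum_{k\in S}p_k},\qquad c(S)=\ell(w_S),$$

and we put $c(\emptyset)=0$. The audit uses the utility $v(S)=1-c(S)$ for $S\neq\emptyset$ and $v(\emptyset)=1-c_0$. The baseline $c_0\ge0$ is typically $1$ or the error of the previous global model. For accuracy we assume $c_0\le 1$.

A *semivalue* is given by a probability vector $(\rho_0,\dots,\rho_{n-1})$:

$$\phi_k=\sum_{r=0}^{n-1}\rho_r\,\mathbb E\big[v(S\cup\{k\})-v(S)\big],$$

where, in the $r$-th term, $S$ is a uniform $r$-subset of $\mathcal N\setminus\{k\}$. The Shapley value has $\rho_r=1/n$, and the score $C_k$ in Eq. (13) of [1] is $n$ times it. For the Shapley value, $\phi_k=c_0/n-\psi_k$, where $\psi$ is the Shapley value of $c$.

Let $e_s$ be the mean cost of a uniform $s$-subset of $\mathcal H$. The *honest error* is $\varepsilon=\max_{1\le s\le h}e_s$.

Our examples for accuracy use binary linear classifiers and equal weights $p_k$. The test features are distinct standard basis vectors, so each client has a freely chosen signed *margin* on each test point. A coalition is correct on a point exactly when its margins have a positive sum.

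### 3.2. Observations on the one-pass filter

Take two equally likely test points. The honest clients have margins $(1/(2h),1/(2h))$, so $\varepsilon=0$. Eight *decoys* have margins $(-2,-2)$, and two further attackers have $(7,-8)$ and $(-8,7)$. Honest clients never change $c$, so we may compute $\psi$ among the ten attackers.

On either point, the attacker with margin $7$ repairs a coalition exactly when the attacker with margin $-8$ is absent and one to three decoys are present. In a random order this has probability $(8+7+6)/90=21/90$. The attacker with margin $-8$ breaks a coalition when no decoy precedes it, or when the other attacker and one to three decoys do. This has probability $10/90+(2+3+4)/90=19/90$.

Hence each of these two attackers has $\psi_k=-1/90$ and a positive Shapley value. Each decoy has $\psi_k=23/180>c_0/n$ and is discarded. The remaining margins sum to $-1/2$ on both points. **The filtered model has accuracy zero.** The filter discarded the decoys but kept the credit that they had generated for their partners.

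### 3.3. Observations on other semivalues

**Leave-one-out.** On a single test point, let honest clients have margin $1$ and let two attackers have margin $-n$. All leave-one-out values vanish, $\varepsilon=0$, and the aggregate is wrong.

**Banzhaf value.** Let the honest margins be $1/(2h)$, and give seven attackers the margins $(7,7,7,7,-10,-10,-10)$. The aggregate is wrong. A positive attacker repairs 18 of the 64 subsets of the other attackers, and a negative one breaks 22. Relative to an honest client, the attackers thus gain $(4\cdot18-3\cdot22)/64>0$ in total. Use 35 equally likely test points, one for each assignment of the roles. Then every attacker outranks every honest client, although $\varepsilon=0$ and the accuracy is zero.

**Individual screening** ($\rho_0=1$). Suppose that $c$ is subadditive and that the attackers' mean individual error is at most $e_1$. Then $c(\mathcal N)\le e_h+fe_1\le(f+1)\varepsilon$. To attain this, take points $0,\dots,f$ of mass $\varepsilon$ each. On point $0$, honest margins are $-1$ and attacker margins are $1/(2f)$. Attacker $k$ has margin $-n$ on point $k$. All other margins are $1$, including those on the remaining mass.

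## 4. Problem statement

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $h,\ f,\ n$ | Numbers of honest clients, attackers and all clients |
| $c(S),\ c_0$ | Cost of coalition $S$, and baseline error |
| $e_s,\ \varepsilon$ | Mean cost of honest $s$-sets, and its maximum over $s$ |
| $\Delta$ | Mean value of the honest clients minus that of the attackers |
| $\beta$ | Honest blame $\sum_{k\in\mathcal H}\psi_k$ |
| $Q,\ \Lambda$ | The constants in Eq. (2) |

### 4.1. The amplification problem

We consider two kinds of error function.

**Assumption 1** *(Accuracy).* $\ell(w)=\sum_z\mu_z\mathbb I[w\notin R_z]$, where $\mu$ is a probability distribution on a finite test set and each $R_z$ is convex.

Here $R_z$ is the set of parameters that classify $z$ correctly. It is convex for linear and softmax classifiers with any number of classes, including heads on frozen features. For disjoint nonempty $S$ and $T$, the model $w_{S\cup T}$ lies on the segment between $w_S$ and $w_T$. Assumption 1 therefore gives, for all weights,

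$$c(S\cup T)\le c(S)+c(T).\tag{1}$$

**Assumption 2** *(Convex loss).* $\ell:\mathbb R^d\to[0,\infty)$ is convex.

**Definition 1** *(Amplification factor).* The attackers are *hidden* from a semivalue if

$$\Delta\triangleq\frac1h\sum_{k\in\mathcal H}\phi_k-\frac1f\sum_{k\in\mathcal B}\phi_k\le0 .$$

The *amplification factor* is the infimum of all $A$ such that $c(\mathcal N)\le A\varepsilon$ in every round with $h$ honest clients and $f$ hidden attackers.

The gap $\Delta$ does not depend on $c_0$. For $0\le i<h$ and $0\le j\le f$, define

$$a_j(i)=\frac{\binom{i+j}{j}\binom{n-1-i-j}{f-j}}{\binom nf},\qquad Q=\sum_{j=0}^f\max_i a_j(i),\qquad \Lambda=\frac nh\,Q.\tag{2}$$

In a random order, $a_j(i)$ is the probability that exactly $j$ attackers precede the $(i+1)$-th honest client. For example, $\Lambda(h,1)=2$, $\Lambda(27,3)\approx2.94$ and $\Lambda(24,6)\approx3.98$.

### 4.2. Property analysis of the accuracy audit

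**Theorem 1** *(What the audit certifies).* *Under Assumption 1, the following hold for the Shapley value, for arbitrary uploads and weights.*

*(a) If the attackers are hidden, then $c(\mathcal N)\le\frac nhQ\varepsilon=\Lambda\varepsilon$.*

*(b) If the attackers' values have a nonnegative sum, in particular if none is negative, then $c(\mathcal N)\le Q\varepsilon+\frac fnc_0$.*

*(c) For every integer $1\le K<h$, both bounds remain true with $Q\varepsilon$ replaced by $Q\max_{s>K}e_s+8Kf/h$.*

*Moreover, $1\le Q\le2+\sqrt{\pi f/2}$.*

**Proof.** We write the honest blame as a mixture, of total mass $Q$, of the effects of adding a block of honest clients. By Eq. (1), each block adds at most its own error. See Appendix A.2. □

Part (c) addresses heterogeneous data. Single honest models may be useless, provided that honest coalitions of more than $K$ clients are accurate on average for some $K\ll h/f$.

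**Theorem 2** *(Exactness).* *For all $h,f\ge1$ and $0<\varepsilon\le1/\Lambda$, there is a round with linear classifiers, equal weights and identical honest models of error $\varepsilon$ in which $c(\mathcal N)=\Lambda\varepsilon$ and all $n$ Shapley values are equal. Hence the amplification factor under Assumption 1 is exactly $\Lambda$. The bound in Theorem 1(b) is also attained whenever it is at most $1$. As $\min\{h,f\}\to\infty$,*

$$\Lambda=(1+o(1))\sqrt{\frac{\pi fn}{2h}}.\tag{3}$$

**Proof.** The attack is described in § 5.1 and analyzed in Appendix A.3. □

No thresholding or clustering of the Shapley values can identify these attackers. For small $\varepsilon$ and $h\gg\varepsilon^{-2}$, about $2/(\pi\varepsilon^2)$ of them can make the accuracy zero, however many honest clients take part.

**Theorem 3** *(No semivalue does better).* *For every $\theta\in(0,1)$ there is an $n_0$ with the following property. If $\min\{h,f\}\ge n_0$ and $0<\varepsilon\le1/\Lambda$, there is a round with linear classifiers, equal weights and identical honest models of error $\varepsilon$ in which*

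$$c(\mathcal N)=(1-\theta)\Lambda\varepsilon,$$

*and every attacker strictly outranks every honest client under all semivalues simultaneously.*

**Proof.** Among coalitions containing a fraction $t$ of the clients, the credit that the attackers earn is asymptotically proportional to the arcsine density at $t$. We arrange for their damage to be charged according to the same density. See Appendix A.4. □

### 4.3. Property analysis of the loss audit

**Theorem 4** *(Convex loss).* *Under Assumption 2, the following hold for the Shapley value.*

*(a) With equal weights, the amplification factor is exactly $1$. Moreover, $\Delta\ge\frac{\ln n}{f}\,(c(\mathcal N)-\varepsilon)$ whenever $c(\mathcal N)\ge\varepsilon$.*

*(b) With arbitrary weights, the amplification factor is at most $\frac nh(2+\ln f)$. For $f\le h$ and $f\to\infty$, it is at least $(1-o(1))\ln f$, even if all weights but one are equal.*

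**Proof.** See Appendix A.5. □

**Table 2.** Amplification factors. The asymptotic forms are for $f\to\infty$ and $f=o(h)$.

| Score | Value | Weights | Factor |
|---|---|---|---|
| Accuracy | Leave-one-out | Equal or arbitrary | $\infty$ at $f=2$ |
| Accuracy | Banzhaf | Equal or arbitrary | $\infty$ at $f=7$ |
| Accuracy | Individual screening | Equal or arbitrary | $f+1$ |
| Accuracy | Any semivalue | Equal or arbitrary | $\ge(1-o(1))\Lambda$ |
| Accuracy | Shapley | Equal or arbitrary | $\Lambda\sim\sqrt{\pi f/2}$ |
| Convex loss | Shapley | Arbitrary | $\sim\ln f$ |
| Convex loss | Shapley | Equal | $1$ |

## 5. Design of the attack and the audit

### 5.1. The balancing attack

The attack has a parameter $\delta\in[0,1-\varepsilon]$ and uses three kinds of test points.

**Balancing point** (mass $\varepsilon$). Honest margins are $-1$, and attacker margins are $h/f-1/(2f^2)$. A nonempty coalition of $i$ honest clients and $j$ attackers errs exactly when $if\ge jh$. Let $c^*$ be the cost game of this point.

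**Poisoned points** (mass $\delta/f$ each). On the point assigned to attacker $k$, its margin is $-n$ and all other margins are $1$. A coalition errs exactly when it contains $k$.

**Clean point** (the remaining mass). All margins are $1$.

The resulting game is

$$c(S)=\varepsilon c^*(S)+\delta\,|S\cap\mathcal B|/f,\qquad c(\mathcal N)=\varepsilon+\delta.\tag{4}$$

On the balancing point, the running sum of margins in a random order is nearly a bridge, and it crosses zero many times. Every crossing towards the correct label is credited to an attacker, and every crossing back is blamed on an honest client. The credit pays for the poisoned points, although the full aggregate still gets the balancing point wrong.

### 5.2. Mitigating decoys

Theorem 1 certifies the aggregate of the set that was audited. It says nothing about a subset left after filtering, which is what § 3.2 exploits. The remedy is to audit that subset again.

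**Algorithm 1:** Repeated audit.

1. Set $S\leftarrow\mathcal N$.
2. If $S=\emptyset$, return the previous global model.
3. Compute the Shapley values of $v$ restricted to $S$.
4. If none is negative, return $w_S$.
5. Remove the clients with negative values from $S$ and go to step 2.

**Corollary 1.** *Under Assumption 1, let every nonempty honest coalition have error at most $\varepsilon'$. If Algorithm 1 stops with $h'\ge1$ honest clients and $f'$ attackers, its output has error at most*

$$\big(2+\sqrt{\pi f'/2}\big)\varepsilon'+\frac{f'}{h'+f'}\,c_0 .$$

*If $\varepsilon'=0$, no honest client is removed, and the error is at most $fc_0/n$.*

**Proof.** The case $f'=0$ is immediate. Otherwise, apply Theorem 1(b) to the final set. If $\varepsilon'=0$, Eq. (1) gives $\psi_k\le c(\{k\})=0$ for every honest $k$ in every pass, so $\phi_k\ge0$. □

## 6. Discussion

### 6.1. Knowledge of the attackers

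The upper bounds place no restriction on the attackers. The matching attacks need to know which test points the honest model gets wrong, and to set their own margins on the test points freely. The latter is possible whenever the test features are linearly independent. Identical honest models correspond to the converged regime in which [1] places model replacement.

### 6.2. Deep networks

Assumption 1 generally fails when all layers of a network are averaged. The proof of Theorem 1(a,b), however, uses only Eq. (1) with $T\subseteq\mathcal H$. If that inequality holds up to an additive $\tau$, both bounds hold with $\varepsilon+\tau$ in place of $\varepsilon$.

### 6.3. Limitations

We analyze the Shapley step of [1], not the loss alarm that triggers it. Theorem 3 compares semivalues and does not cover nonlinear uses of the coalition scores. Corollary 1 does not prevent the removal of honest clients when $\varepsilon'>0$.

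The lower bound in Theorem 4(b) needs one very large, unclipped weight, and it hides the attackers only on average. We do not know whether the factor $\ln f$ persists when each attacker must pass individually.

## 7. Conclusion

For models such as linear classifiers, an accuracy-based Shapley audit does certify the aggregate: hidden attackers multiply the honest error by at most $\Lambda$. This factor is attained, and asymptotically no semivalue improves it. A server that wants a better guarantee from a semivalue has to change the game. A convex loss makes the factor logarithmic, and equal weights then remove the amplification entirely.

## Appendix A. Proofs

### A.1. Key lemmas

Let $g(i,j)$ be the mean cost of a uniform coalition with $i$ honest clients and $j$ attackers.

**Lemma 1** *(Honest blame).* *For the Shapley value,*

$$\beta=\sum_{j=0}^f\sum_{i=0}^{h-1}a_j(i)\,[g(i+1,j)-g(i,j)],\tag{5}$$

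$$f\Delta=c(\mathcal N)-\frac nh\beta,\qquad \sum_{k\in\mathcal B}\phi_k=\beta+\frac fnc_0-c(\mathcal N).\tag{6}$$

**Lemma 2** *(Shape of the kernel).* *For $\lambda>0$, put $I_j(\lambda)=\{i:a_j(i)\ge\lambda\}$.*

*(i) Each $I_j(\lambda)$ is an interval. The sequence $a_0$ is decreasing, and for $j\ge1$ the sequence $a_j$ is maximal at $\lceil jh/f\rceil-1$.*

*(ii) $1\le Q\le2+\sqrt{\pi f/2}$.*

*(iii) If $K\ge1$ and $x=Kf/h\le1/8$, then $\sum_j\int_0^\infty\mathbb I[1\le|I_j(\lambda)|\le K]\,d\lambda\le8x$.*

For $1\le s<n$, let $\mathbb E_s$ and $\mathrm{Cov}_s$ refer to a uniform $s$-subset $S$ of $\mathcal N$. Put

$$J=|S\cap\mathcal B|,\qquad t=\frac sn,\qquad \sigma_s^2=\mathrm{Var}_s(J)=\frac{fh}{n-1}\,t(1-t),\qquad D_s=\tfrac12\,\mathbb E_s|J-ft|.$$

**Lemma 3** *(Gap of a semivalue).* *For every semivalue,*

$$\Delta=\frac{n^2}{fh}\sum_{s=1}^{n-1}\Big(\frac{\rho_{s-1}}{s}+\frac{\rho_s}{n-s}\Big)\mathrm{Cov}_s(J,c).\tag{7}$$

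**Lemma 4** *(Mean deviation).* *We have*

$$\frac{\sigma_s^2}{2\sqrt{1+3\sigma_s^2}}\le D_s\le\frac{\sigma_s}2 .$$

*Also $D_s/\sigma_s\to1/\sqrt{2\pi}$ as $\sigma_s\to\infty$, uniformly in $h$, $f$ and $s$.*

**Lemma 5** *(Arcsine poisoning).* *Let $\alpha(t)=1/(\pi\sqrt{t(1-t)})$. For every $\eta>0$ there is a $C_\eta$ such that the following holds for all large $f$ and all $h$. There is a finite test distribution, with all honest margins equal to $1$, whose cost game $\Gamma$ is symmetric within $\mathcal H$ and within $\mathcal B$, has $\Gamma(\mathcal N)=1$, and satisfies*

$$\mathrm{Cov}_s(J,\Gamma)\le\frac hn\,t(1-t)\min\{C_\eta,\,(1+\eta)\alpha(t)\}\qquad(1\le s<n).$$

### A.2. Completing the proof of Theorem 1

A uniform $(u+s)$-subset of $\mathcal H$ splits at random into a uniform $u$-subset and a uniform $s$-subset. Hence Eq. (1) gives

$$g(u+s,j)-g(u,j)\le e_s .$$

Substitute $a_j(i)=\int_0^\infty\mathbb I[i\in I_j(\lambda)]\,d\lambda$ in Eq. (5). By Lemma 2(i), a nonempty $I_j(\lambda)$ has the form $\{u,\dots,u+s-1\}$. The sum over it telescopes to $g(u+s,j)-g(u,j)$. Therefore

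$$\beta\le\sum_{j=0}^f\int_0^{\max_i a_j(i)}e_{|I_j(\lambda)|}\,d\lambda\le Q\varepsilon.\tag{8}$$

Parts (a) and (b) follow from Eq. (6).

In (c), the bounds are trivial if $Kf/h>1/8$, because $c(\mathcal N)\le1$. Otherwise, use $e_s\le1$ for $s\le K$ in Eq. (8) and apply Lemma 2(iii). The estimate of $Q$ is Lemma 2(ii). □

### A.3. Completing the proof of Theorem 2

In the game $c^*$, the sequence $g(\cdot,j)$ jumps once, from $0$ to $1$. The jump is from $i=0$ if $j=0$, and from $i=\lceil jh/f\rceil-1$ otherwise. By Eq. (5) and Lemma 2(i), the honest blame of $c^*$ is exactly $Q$. Honest clients never change the second term of Eq. (4), so the attack has $\beta=Q\varepsilon$.

Choose $\delta=(\Lambda-1)\varepsilon$. Then $c(\mathcal N)=\Lambda\varepsilon$, and $\Delta=0$ by Eq. (6). The game is symmetric within each group, so all values are equal. The choice $\delta=(Q-1)\varepsilon+fc_0/n$ instead gives each attacker the value zero and attains Theorem 1(b).

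It remains to prove Eq. (3). On $s$-sets we have $c^*=\mathbb I[J\le ft]$, so

$$\mathrm{Cov}_s(J,c^*)=-D_s.\tag{9}$$

For $c^*$, Eq. (6) gives $f\Delta=1-\Lambda$. Comparing with Eq. (7) at $\rho_r=1/n$ yields

$$\Lambda-1=\frac f{n-1}\sum_{s=1}^{n-1}\frac{D_s}{\sigma_s^2}=\sqrt{\frac{f(n-1)}h}\cdot\frac1{n-1}\sum_{s=1}^{n-1}\frac{D_s/\sigma_s}{\sqrt{t(1-t)}} .$$

As $\min\{h,f\}\to\infty$, we have $\sigma_s\to\infty$ uniformly for $t\in[\tau,1-\tau]$, for any fixed $\tau>0$. By Lemma 4, the other terms contribute $O(\sqrt\tau)$ to the average. The average thus tends to

$$\frac1{\sqrt{2\pi}}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\sqrt{\frac\pi2}.\qquad\square$$

### A.4. Completing the proof of Theorem 3

Fix $\eta>0$ with $(1-\theta)(1+\eta)^2<1-\eta$, and put $\Lambda_0=\sqrt{\pi fn/(2h)}$. For large $\min\{h,f\}$, Eq. (3) gives $1/(1-\theta)\le\Lambda\le(1+\eta)\Lambda_0$.

In the attack of § 5.1, replace the poisoned points by the test distribution of Lemma 5, with total mass

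$$\delta=((1-\theta)\Lambda-1)\varepsilon\le(1-\theta)(1+\eta)\Lambda_0\varepsilon .$$

Then $c=\varepsilon c^*+\delta\Gamma$, the honest error is $\varepsilon$, and $c(\mathcal N)=(1-\theta)\Lambda\varepsilon$. We claim that

$$\delta\,\mathrm{Cov}_s(J,\Gamma)<\varepsilon D_s\qquad(1\le s<n).\tag{10}$$

By Lemma 4, choose $\sigma_*$ such that $D_s\ge(1-\eta)\sigma_s/\sqrt{2\pi}$ whenever $\sigma_s\ge\sigma_*$.

*Case $\sigma_s\ge\sigma_*$.* We have

$$\Lambda_0\,\frac hn\,t(1-t)\alpha(t)=\sqrt{\frac{fh\,t(1-t)}{2\pi n}}\le\frac{\sigma_s}{\sqrt{2\pi}} .$$

By Lemma 5, the left side of Eq. (10) is at most $(1-\theta)(1+\eta)^2\varepsilon\sigma_s/\sqrt{2\pi}$, which is less than $\varepsilon D_s$.

*Case $\sigma_s<\sigma_*$.* Since $\frac hnt(1-t)\le\sigma_s^2/f$, the left side is at most $(1+\eta)C_\eta(\Lambda_0/f)\,\varepsilon\sigma_s^2$. The right side is at least $\varepsilon\sigma_s^2/(2\sqrt{1+3\sigma_*^2})$. The claim follows for large $\min\{h,f\}$, because $\Lambda_0/f=\sqrt{\pi n/(2fh)}\to0$.

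Eqs. (9) and (10) give $\mathrm{Cov}_s(J,c)<0$ for all $1\le s<n$. The coefficients in Eq. (7) are nonnegative and not all zero, so $\Delta<0$ for every semivalue. By symmetry, every attacker outranks every honest client. □

### A.5. The proof of Theorem 4

Write $P_S=\sum_{k\in S}p_k$. Let $T=S\cap\mathcal H$ have $i\ge1$ members. Counting the occurrences of each client gives

$$iP_Sw_S=\sum_{k\in T}P_{S\setminus k}\,w_{S\setminus k}+P_Tw_T,\qquad iP_S=\sum_{k\in T}P_{S\setminus k}+P_T,$$

where a term with $S\setminus k=\emptyset$ is zero. For any nonnegative convex $\ell$, Jensen's inequality and $P_{S\setminus k}\le P_S$ yield

$$\sum_{k\in T}[c(S)-c(S\setminus k)]\le\frac{P_T}{P_S}\,c(T).\tag{11}$$

**Part (a).** Write $\ell=u+r$, where $u$ is an affine minorant that touches $\ell$ at $w_{\mathcal N}$. Then $r$ is convex and nonnegative. Put $\bar c=c(\mathcal N)=u(w_{\mathcal N})$ and $u_{\mathcal H}=u(w_{\mathcal H})\le\varepsilon$. The blame splits as $\beta=\beta_u+\beta_r$.

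In the game of $u$, client $k$ contributes $u(w_k)$ in the first position. In position $s\ge2$, it contributes $\frac{n}{s(n-1)}(u(w_k)-\bar c)$ on average. Hence

$$\beta_u=\frac hn\big[\bar c+A_n(u_{\mathcal H}-\bar c)\big],\qquad A_n=1+\frac n{n-1}\sum_{s=2}^n\frac1s\ \ge\ \sum_{s=1}^n\frac1s .$$

For the game of $r$, condition on the first $s$ clients of the random order. They form a uniform $s$-set $S$, and the last of them is uniform in $S$. Given $|T|=i$, the mean of $r(w_T)$ is $e_i-u_{\mathcal H}\le\varepsilon-u_{\mathcal H}$. Eq. (11), with $P_T/P_S=|T|/s$, gives

$$\beta_r\le\sum_{s=1}^n\frac1s\cdot\frac{\mathbb E|T|}{s}\,(\varepsilon-u_{\mathcal H})\le\frac hnA_n(\varepsilon-u_{\mathcal H}).$$

Adding the two estimates and using Eq. (6), we get $f\Delta\ge A_n(\bar c-\varepsilon)$. Since $A_n\ge\ln n$, this proves the stated inequality, and hidden attackers force $\bar c\le\varepsilon$. Identical uploads show that the factor is not below $1$.

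**Part (b), upper bound.** Averaging Eq. (11) gives $g(i+1,j)-g(i,j)\le\varepsilon/(i+1)$. For $j\ge1$,

$$\frac{j}{i+1}\,a_j(i)=\binom{i+j}{j-1}\binom{n-1-i-j}{f-j}\Big/\binom nf .$$

This is the probability that exactly $i+1$ honest clients precede the $j$-th attacker, so its sum over $i$ is at most $1$. Row $j$ of Eq. (5) therefore contributes at most $\varepsilon/j$.

In row $0$, the sequence $a_0$ is decreasing, $g(0,0)=0$ and $g(i,0)\le\varepsilon$. Summation by parts bounds this row by $a_0(0)\varepsilon\le\varepsilon$. Thus $\beta\le(2+\ln f)\varepsilon$, and Eq. (6) gives the bound.

**Part (b), lower bound.** Fix $\eta\in(0,1/10)$ and let $\ell(w)=\max\{w,0\}$ on $\mathbb R$. Honest clients upload $1$, so $\varepsilon=1$. One *heavy* attacker uploads $z>0$ with weight $M$. The other $n-1$ clients are *light* and have weight $1$. The light attackers upload $-y$, where $1+y=(1-\eta)(n-1)/(f-1)$. The mean of the light uploads is then $\eta$.

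As $M\to\infty$, the cost of every coalition that contains the heavy attacker tends to $z$. Hence $c(\mathcal N)\to z$, and $\beta$ tends to a limit $\beta_\infty$ that does not depend on $z$.

Order the light clients at random. The $s$-th of them is honest with probability at least $h/n$. Independently, it precedes the heavy attacker with probability $1-s/n$. Its marginal cost is then nonnegative. If the mean $W$ of its predecessors lies in $[0,2\eta]$, the marginal cost is $(1-W)/s\ge(1-2\eta)/s$.

Given that this client is honest, $W$ is the mean of a sample drawn without replacement. For large $n$,

$$|\mathbb EW-\eta|\le\frac\eta2,\qquad \mathrm{Var}(W)\le\frac{(1+y)^2(f-1)}{(n-2)(s-1)}\le\frac{2n}{(f-1)(s-1)} .$$

For $s\ge s_0=1+\lceil n/((f-1)\eta^3)\rceil$, Chebyshev's inequality gives $\Pr(W\notin[0,2\eta])\le8\eta$. Therefore

$$\frac nh\beta_\infty\ge(1-10\eta)\sum_{s=s_0}^{n-1}\Big(\frac1s-\frac1n\Big)\ge(1-10\eta)\big(\ln f-O_\eta(1)\big).$$

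By Eq. (6), the attackers are hidden for any $z<\frac nh\beta_\infty$ and all large $M$. Since $\eta$ is arbitrary, the bound follows. □

### A.6. Proof of Lemma 1

The Shapley value is the expected marginal contribution in a uniform order. Such an order consists of three independent parts: an order of $\mathcal H$, an order of $\mathcal B$, and an interleaving pattern. Conditioning on the pattern gives Eq. (5). Eq. (6) follows from $\sum_k\psi_k=c(\mathcal N)$ and $\phi_k=c_0/n-\psi_k$. □

### A.7. Proof of Lemma 2

For $1\le i<h$, direct calculation gives

$$1-\frac{a_j(i)}{a_j(i-1)}=\frac{if-jh}{i(n-i-j)},\tag{12}$$

which proves (i).

For (ii), we have $Q\ge\sum_ja_j(0)=1$. Generate the order by independent uniform arrival times, and condition on the time of the $(i+1)$-th honest client. This shows that $a_j(i)$ is a mixture of binomial probabilities. For $0<j<f$, Stirling's bounds give

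$$a_j(i)\le\binom fj\Big(\frac jf\Big)^j\Big(1-\frac jf\Big)^{f-j}\le\sqrt{\frac{f}{2\pi j(f-j)}}.\tag{13}$$

By convexity, $\sum_{j=1}^{f-1}(j(f-j))^{-1/2}\le\int_0^f(u(f-u))^{-1/2}du=\pi$. The rows $j=0$ and $j=f$ add at most $2$.

For (iii), the symmetry $a_j(i)=a_{f-j}(h-1-i)$ reduces the task to bounding the rows $j\le f/2$ by $4x$ in total. Put $m=\lfloor jh/f\rfloor$, which maximizes $a_j$ by Eq. (12). Since $1\le K\le h/8$, we have $m+K<h$. If $\lambda\le a_j(m+K)$, then $|I_j(\lambda)|>K$. Row $j$ thus contributes at most $a_j(m)-a_j(m+K)$.

For $i=m+r$ with $1\le r\le K$, we have

$$0<if-jh\le rf,\qquad n-i-j\ge h/3,\qquad r/i\le\min\{1,x/j\},$$

with the minimum read as $1$ when $j=0$. Summing Eq. (12) over $r$ gives

$$a_j(m)-a_j(m+K)\le3x\,a_j(m)\min\{1,x/j\}.$$

By Eq. (13), $a_j(m)\le(\pi j)^{-1/2}$ for $1\le j\le f/2$. The total is therefore at most $3x\big(1+x\,\zeta(3/2)/\sqrt\pi\big)\le4x$. □

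### A.8. Proof of Lemma 3

Let $M_k(s)$ be the mean cost of the $s$-sets containing $k$, and let $\bar M(s)$ be the mean cost of all $s$-sets. The $s$-sets avoiding $k$ have mean cost $(n\bar M(s)-sM_k(s))/(n-s)$. Up to a term that does not depend on $k$,

$$-\phi_k=\sum_{s=1}^{n-1}\Big(\rho_{s-1}+\frac{s}{n-s}\rho_s\Big)M_k(s).$$

The mean of $M_k(s)$ over $\mathcal B$, minus its mean over $\mathcal H$, equals

$$\frac{\mathbb E_s[Jc]}{\mathbb E_sJ}-\frac{\mathbb E_s[(s-J)c]}{\mathbb E_s[s-J]}=\frac{n^2}{sfh}\,\mathrm{Cov}_s(J,c).\qquad\square$$

### A.9. Proof of Lemma 4

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [21]. Hence $Y=J-ft$ satisfies $\mathbb EY^4\le\sigma_s^2+3\sigma_s^4$. Hölder's inequality gives $\sigma_s^3/\sqrt{\mathbb EY^4}\le\mathbb E|Y|\le\sigma_s$, which proves the two bounds.

Along any sequence with $\sigma_s\to\infty$, Lindeberg's theorem shows that $Y/\sigma_s$ tends to a standard normal variable. Its second moment is $1$, so $\mathbb E|Y|/\sigma_s\to\sqrt{2/\pi}$. □

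### A.10. Proof of Lemma 5

**Step 1: an arcsine game.** Fix a set $\mathcal A$ of $m\ge2$ attackers. Let $\xi_k=Z_k^{-2}$ for $k\in\mathcal A$, with independent standard normal $Z_k$, and let $\bar\xi$ be their mean. These variables have Lévy's stable law, so a sum of $j$ of them is distributed as $j^2Z^{-2}$. For $T\subset\mathcal A$ with $0<|T|=j<m$, comparing the means over $T$ and $\mathcal A\setminus T$ gives

$$\Pr\Big(\sum_{k\in T}(\bar\xi-\xi_k)<0\Big)=\Pr\Big(\frac{Z_1^2}{Z_1^2+Z_2^2}<\frac jm\Big)=\gamma_j,\qquad \gamma_j\triangleq\int_0^{j/m}\alpha(u)\,du .$$

Almost surely none of these sums vanishes, and they have finitely many sign patterns. For each pattern of positive probability, create a test point with that mass and choose a representative $\xi$. Give $k\in\mathcal A$ the margin $L(\bar\xi-\xi_k)-n$, and give all other clients the margin $1$.

For large $L$, the pattern decides every coalition that meets $\mathcal A$ in a proper nonempty subset. Coalitions that contain $\mathcal A$ err, and nonempty coalitions that avoid $\mathcal A$ are correct. The cost game is therefore $\gamma_X$, where $X=|S\cap\mathcal A|$.

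**Step 2: its covariances.** The covariances $\mathrm{Cov}_s(\mathbb I[k\in S],\gamma_X)$ sum to zero over $k\in\mathcal N$. They are equal within $\mathcal A$ and equal outside $\mathcal A$. Hence, for any $k\in\mathcal A$,

$$\mathrm{Cov}_s(J,\gamma_X)=\frac{hm}{n-m}\,t(1-t)\Big(\mathbb E_s[\gamma_X\mid k\in S]-\mathbb E_s[\gamma_X\mid k\notin S]\Big).$$

Let $S'$ be a uniform $(s-1)$-subset of $\mathcal N\setminus\{k\}$, and let $X'=|S'\cap\mathcal A|$. Couple the two conditional laws by adding to $S'$ either $k$ or another uniformly chosen client. As $\gamma$ is increasing, the difference above is at most $\mathbb E[\gamma_{X'+1}-\gamma_{X'}]$.

The law of $X'$ is within $O(m^2/n)$ of $\mathrm{Bin}(m-1,t)$ in total variation. Thus, uniformly in $s$,

$$\mathrm{Cov}_s(J,\gamma_X)\le\frac hn\,t(1-t)\big(\kappa_m(t)+O_m(1/n)\big).\tag{14}$$

Here $\kappa_m(t)=m\,\mathbb E[\gamma_{B+1}-\gamma_B]\le m$, with $B\sim\mathrm{Bin}(m-1,t)$.

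**Step 3: comparison with $\alpha$.** We can write $\kappa_m(t)=\mathbb E\,\alpha(Y)$, where $Y=(B+U)/m$ and $U$ is independent and uniform on $[0,1]$. For $0<q<1$, integrate over $U$ and then use concavity and $\mathbb E[1/(B+1)]\le1/(mt)$:

$$\mathbb EY^{-q}\le\frac{m^q}{1-q}\,\mathbb E(B+1)^{-q}\le\frac{t^{-q}}{1-q}.$$

The same holds for $1-Y$, with $1-t$ in place of $t$. Also $\pi\alpha(y)\le y^{-1/2}+(1-y)^{-1/2}$.

Taking $q=1/2$ gives $\kappa_m\le3\alpha$. Taking $q=3/4$ bounds $\mathbb E\,\alpha(Y)^{3/2}$ uniformly in $m$ for $t$ in any compact subset of $(0,1)$. Since $Y-t\to0$ in probability uniformly in $t$, it follows that $\kappa_m\to\alpha$ uniformly on such subsets.

**Step 4: mixing scales.** Let $V_m=\{t\in(0,1):\kappa_m(t)>(1+\eta/3)\alpha(t)\}$. As $\kappa_m\le m$, the set $V_m$ lies in a compact subset of $(0,1)$. By Step 3, it avoids any given compact subset once $m$ is large. We can therefore choose $m_1<\dots<m_b$, with $b\ge9/\eta$, so that the sets $V_{m_i}$ are pairwise disjoint. Then

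$$\frac1b\sum_{i=1}^b\kappa_{m_i}\le\min\big\{m_b,\ (1+2\eta/3)\,\alpha\big\}.$$

For $f\ge m_b$, let $\Gamma$ be the mixture of the games of Step 1, first over a uniform index $i$ and then over a uniform $m_i$-set $\mathcal A\subseteq\mathcal B$. This game has the required symmetry, and $\Gamma(\mathcal N)=1$. Because $\alpha\ge2/\pi$, the error term in Eq. (14) is at most $\min\{1,\eta\alpha/3\}$ for large $f$. The lemma follows with $C_\eta=m_b+1$. □
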